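# Sharp Step-Size Thresholds for a Strongly Quasi-Nonexpansive Sequence in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We study the iteration $x_{n+1}=\alpha_n(f(x_n)+g(T_nx_n))+(1-\alpha_n)T_nx_n$ for a strongly quasi-nonexpansive sequence with the NST-condition, vanishing nonsummable steps, and Lipschitzian $f,g$ such that $I-f-g$ is strongly monotone. Each orbit either converges strongly or escapes to infinity. Whether escape is possible depends on how $f+g$ is split and on how much the steps oscillate. For each oscillation level $v\in[0,1]$ we give a constant $\rho_v(f,g)$ such that all orbits converge if $\rho_v<1$, while escape occurs for some mapping and some steps of that level if $\rho_v>1$. For unrestricted steps we also settle the critical case. This gives a necessary and sufficient replacement for the Lipschitz condition of Saejung and Wongchan (2013).

## 1. Introduction

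Let $H\ne\{0\}$ be a real Hilbert space with unit sphere $S$. A mapping $A:H\to H$ is *$\eta$-strongly monotone*, where $\eta>0$, if $\langle Ax-Ay,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$. A mapping $T$ with $\operatorname{Fix}(T)\neq\emptyset$ is *quasi-nonexpansive* if $\|Tx-q\|\le\|x-q\|$ for all $x\in H$ and $q\in\operatorname{Fix}(T)$.

Extending a method of Halpern [1], Moudafi [2] approximated fixed points of a nonexpansive mapping $T$ by

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n, \tag{1}$$

where $f$ is a contraction. The usual assumptions on the steps $\alpha_n\in(0,1)$ are (see [3]):

(C1) $\lim_{n\to\infty}\alpha_n=0$;

(C2) $\sum_{n=1}^\infty\alpha_n=\infty$;

(C3) $\lim_{n\to\infty}\alpha_n/\alpha_{n+1}=1$ or $\sum_{n=1}^\infty|\alpha_{n+1}-\alpha_n|<\infty$.

Much work has gone into removing (C3). For constant $f$, this was done for averaged mappings in [4, 5] and for strongly nonexpansive mappings in [6]. Maingé [7] treated (1) for relaxations $T_\omega=(1-\omega)I+\omega T$ of quasi-nonexpansive mappings, and Wongchan and Saejung [8] treated strongly quasi-nonexpansive mappings. Following Yamada [9], Tian and Jin [10, 11] added a strongly monotone operator $G$:

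$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_n\mu G)T_\omega x_n. \tag{2}$$

In 2013, Saejung and Wongchan [12] unified these schemes as

$$x_{n+1}=\alpha_n\bigl(f(x_n)+g(T_nx_n)\bigr)+(1-\alpha_n)T_nx_n, \tag{3}$$

where $f,g$ have Lipschitz constants $L_f,L_g$, and $\{T_n\}$ is a strongly quasi-nonexpansive sequence with the NST-condition (see Section 3). Assuming (C1), (C2), and $L_f+L_g<1$, they proved strong convergence to the point $p=P_F(f+g)(p)$. Here $P_F$ is the metric projection onto $F=\bigcap_n\operatorname{Fix}(T_n)$.

Aoyama and Kohsaka [13] subsequently allowed a sequence of viscosity mappings which are contractions relative to $F$, and Cegielski [14] studied the hybrid steepest descent form, which corresponds to $f=0$. For nonexpansive $T_n$, Meir-Keeler contractions are also allowed [15, 16]. In all these results the viscosity term is contractive, possibly after a rescaling as in [17, Remark 2.3].

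The limit $p$ depends on $f$ and $g$ only through their sum, and it is well defined whenever $I-f-g$ is strongly monotone. The hypothesis $L_f+L_g<1$, however, depends on the two summands separately. We therefore ask:

*Which splittings of a given sum $f+g$ make (3) converge, and is the regularity of the steps still irrelevant beyond the contractive range?*

We show that the splitting matters and that the regularity of the steps matters with it. Theorem 6 gives the threshold for every Lipschitzian pair with $I-f-g$ strongly monotone and every level of oscillation. Theorem 10 gives it for each individual step sequence, provided the pair is homogeneous at infinity. For example, for (1) with a complex-linear $f$, the threshold constant moves from the numerical radius of $f$ to its norm as the oscillation grows. We decide the case where the constant equals $1$ only for unrestricted steps (Theorem 12).

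## 2. Preliminaries

We begin with a standard fact.

**Lemma 1** (see [9, 17]). *Let $F\subset H$ be nonempty, closed, and convex, and let $A:H\to H$ be Lipschitzian and strongly monotone. Exactly one $p\in F$ satisfies $\langle Ap,q-p\rangle\ge0$ for all $q\in F$. It is characterized by $p=P_F(I-A)p$.*

In the next two lemmas, $c:S\times S\to\mathbb R$ is a bounded function, and $\ell\ge0$ satisfies

$$|c(e,e')-c(\tilde e,e')|\le\ell\quad(e,\tilde e,e'\in S). \tag{4}$$

A finite sequence in $S$ is called a *chain*. For $m\ge1$, put

$$W_m=W_m(c)=\sup_{e_0,\dots,e_m\in S}\ \sum_{k=1}^m c(e_{k-1},e_k). \tag{5}$$

A pair $(\lambda,\sigma)\in\mathbb R\times[0,\infty)$ is a *majorant* of $c$ if $W_m\le\lambda m+\sigma$ for all $m\ge1$. For $v\in[0,1]$, define

$$\rho_v(c)=\inf\{\lambda+v\sigma:(\lambda,\sigma)\text{ is a majorant of }c\}. \tag{6}$$

Part (i) below is of a kind familiar in infinite-horizon optimization; compare Leizarowitz [18].

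**Lemma 2.** *The following statements hold.*

(i) *The limit $\overline W=\lim_m W_m/m$ exists, and $m\overline W\le W_m\le m\overline W+\ell$.*

(ii) *In (6) it suffices to take $\sigma\le\ell$. The function $v\mapsto\rho_v(c)$ is nondecreasing, concave, and $\ell$-Lipschitzian, with $\rho_0(c)=\overline W$ and $\rho_1(c)=\sup c$.*

(iii) *If $v>0$ and $M\ge1/v$ is an integer, there are $\pi_1,\dots,\pi_M\ge0$ with sum $1$ such that*

$$\sum_{m=1}^M\frac{\pi_m}{m}\le v,\qquad \sum_{m=1}^M\frac{\pi_m}{m}W_m\ge\rho_v(c)-\frac{2\ell}{M}. \tag{7}$$

*Proof.* (i) Cutting a chain gives $W_{m+k}\le W_m+W_k$. Two chains can be joined by replacing the first vector of the second chain with the last vector of the first. By (4), this gives $W_{m+k}\ge W_m+W_k-\ell$. Fekete's lemma now yields
$$\overline W=\inf_m \frac{W_m}{m}=\sup_m\frac{W_m-\ell}{m}.$$

(ii) Every majorant has $\lambda\ge\overline W$, so by (i) it remains a majorant when $\sigma$ is replaced by $\min\{\sigma,\ell\}$. Hence $\rho_v(c)$ is an infimum of affine functions of $v$ with slopes in $[0,\ell]$. The pairs $(\overline W,\ell)$ and $(W_1,0)$ are majorants, and every majorant has $\lambda+\sigma\ge W_1$. This gives the values at $0$ and $1$.

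(iii) Maximize the second sum in (7) over probability vectors satisfying the first inequality. The constraint is feasible because $1/M\le v$. By linear programming duality, the maximum equals $\lambda+v\sigma$ for some $\lambda\in\mathbb R$ and $\sigma\ge0$ with $W_m\le\lambda m+\sigma$ for $m\le M$. For $m>M$, part (i) gives
$$\frac{W_m}{m}\le\frac{W_M+\ell}{M}\le\lambda+\frac{\sigma+\ell}{M}.$$
Thus $(\lambda+(\sigma+\ell)/M,\sigma)$ is a majorant. By (ii),
$$\rho_v(c)-\frac{\ell}{M}\le\rho_{v-1/M}(c)\le\lambda+v\sigma+\frac{\ell}{M}.\qquad\square$$

**Lemma 3.** *Let $a_m,\dots,a_N>0$ have sum $s$, and let $\Sigma$ be the supremum of $\sum_{n=m}^Na_nc(e_n,e_{n+1})$ over all chains. For every majorant $(\lambda,\sigma)$ of $c$,*

$$\rho_0(c)\,s\le\Sigma\le\lambda s+\sigma\Bigl(a_m+\sum_{n=m}^{N-1}(a_{n+1}-a_n)^+\Bigr). \tag{8}$$

*Proof.* The upper bound is an application of the discrete coarea formula. For $t>0$, split $\{n\in[m,N]:a_n>t\}$ into maximal intervals of integers. On each such interval $J$ we have $\sum_{n\in J}c(e_n,e_{n+1})\le\lambda|J|+\sigma$. An interval starts at $m$ when $a_m>t$, and at $n+1$ when $a_n\le t<a_{n+1}$. Summing over the intervals and integrating in $t$ gives the bound.

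For the lower bound, fix an integer $P\ge1$. By Lemma 2(i) and (4), there is a chain $e_0,\dots,e_P$ with $e_0=e_P$ whose sum in (5) is at least $P\overline W-\ell-1$. Extend it periodically. Averaging the weighted sums over its $P$ shifts gives $\Sigma\ge(\overline W-(\ell+1)/P)s$. Let $P\to\infty$. $\square$

The last lemma supplies the mappings in our counterexamples.

**Lemma 4.** *Let $x_n\in H$ be pairwise distinct with $\|x_n\|\to\infty$, and let $\|y_n\|<\|x_n\|$. There is a $C^\infty$ mapping $T:H\to H$ such that $Tx_n=y_n$ for all $n$ and, on each bounded set, $\|Tx\|\le k\|x\|$ for some $k<1$.*

*Proof.* Choose pairwise disjoint closed balls with centers $x_n$ and radii $0<\kappa_n<\min\{1,\|x_n\|-\|y_n\|\}$. A bounded set meets only finitely many of them. Let $\phi:\mathbb R\to[0,1]$ be smooth, with $\phi(0)=1$ and $\phi=0$ on $[1,\infty)$, and put
$$Tx=\sum_n\phi\bigl(\|x-x_n\|^2/\kappa_n^2\bigr)y_n.$$
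Outside the balls $T$ vanishes. On the $n$th ball, $\|Tx\|/\|x\|\le\|y_n\|/(\|x_n\|-\kappa_n)<1$. $\square$

## 3. Main Results

Let $T_n:H\to H$ and suppose that $F=\bigcap_n\operatorname{Fix}(T_n)\ne\emptyset$. As in [12], $\{T_n\}$ is a *strongly quasi-nonexpansive sequence* if

(a) $\|T_nx-q\|\le\|x-q\|$ for all $x\in H$, $q\in F$, and $n\ge1$;

(b) $z_n-T_nz_n\to0$ whenever $\{z_n\}$ is bounded, $q\in F$, and $\|z_n-q\|-\|T_nz_n-q\|\to0$.

The set $F$ is then closed and convex. The *NST-condition* requires that $F$ contain all weak cluster points of every bounded $\{z_n\}$ with $z_n-T_nz_n\to0$. Both (b) and the NST-condition may be used along subsequences, by setting the missing $z_n$ equal to $q$. For a constant sequence $T_n\equiv T$, these conditions say that $T$ is strongly quasi-nonexpansive and $I-T$ is demiclosed at zero.

The mapping of Lemma 4 has both properties. Its only fixed point is $0$, and a bounded sequence with $\|z_n\|-\|Tz_n\|\to0$ must tend to $0$.

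Fix Lipschitzian mappings $f,g:H\to H$. A *step sequence* is a sequence in $(0,1)$ satisfying (C1) and (C2). An *orbit* is a sequence $\{x_n\}_{n\ge n_0}$ satisfying (3), where the initial index $n_0$ and the initial point are arbitrary. We say that a step sequence

- is *safe* if, for every strongly quasi-nonexpansive sequence with the NST-condition, every orbit converges strongly to a point $p=P_F(f+g)(p)$;
- *admits escape* if some orbit satisfies $\|x_n\|\to\infty$ for $T_n\equiv T$, where $T$ is a $C^\infty$ strongly quasi-nonexpansive mapping with exactly one fixed point and with $I-T$ demiclosed at zero.

We measure the oscillation of the steps by the following condition, where $v\in[0,1]$.

(C3$_v$) For every $\varepsilon>0$ there is $m_0$ such that

$$\sum_{n=m}^N(\alpha_{n+1}-\alpha_n)^+\le(v+\varepsilon)\sum_{n=m}^N\alpha_n+\varepsilon\quad(N\ge m\ge m_0). \tag{9}$$

Its form resembles the average dwell-time condition for switched systems [19]. Finally, put

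$$c_R(e,e')=\frac1R\langle f(Re)+g(Re'),e'\rangle,\qquad \rho_v(f,g)=\liminf_{R\to\infty}\rho_v(c_R). \tag{10}$$

*Remark 5.*

(1) Every step sequence satisfies (C3$_1$), and (C3) implies (C3$_0$).

(2) Each $c_R$ satisfies (4) with $\ell=2L_f$. Since $f$ and $g$ are Lipschitzian, there is $K\ge1$ such that

$$|c_R|\le K,\qquad |c_R-c_{R'}|\le K\,|\log(R/R')|\quad(R,R'\ge1). \tag{11}$$

(3) By Lemma 2, $v\mapsto\rho_v(f,g)$ is nondecreasing and concave, and $\rho_1(f,g)\le L_f+L_g$.

Our main result is as follows.

**Theorem 6.** *Let $f,g:H\to H$ be Lipschitzian and let $v\in[0,1]$.*

(i) *If $I-f-g$ is strongly monotone and $\rho_v(f,g)<1$, then every step sequence satisfying (C3$_v$) is safe.*

(ii) *If $\rho_v(f,g)>1$, then some step sequence satisfying (C3$_v$) admits escape.*

(iii) *If $\rho_0(f,g)>1$, then every step sequence admits escape.*

The proof uses three lemmas. In the first two, $A=I-f-g$ is $\eta$-strongly monotone, $\{T_n\}$ is a strongly quasi-nonexpansive sequence with the NST-condition, $\{\alpha_n\}$ is any step sequence, and $p$ is given by Lemma 1. For an orbit $\{x_n\}$, write

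$$y_n=T_nx_n,\qquad d_n=\|x_n-p\|,\qquad \delta_n=d_n-\|y_n-p\|\ge0,$$
$$u_n=f(x_n)+g(y_n)-y_n=-Ay_n+f(x_n)-f(y_n).$$

Then $x_{n+1}=y_n+\alpha_nu_n$ and $\|u_n\|=O(1+d_n)$. Moreover,

$$d_{n+1}^2=(d_n-\delta_n)^2+2\alpha_n\langle u_n,y_n-p\rangle+\alpha_n^2\|u_n\|^2. \tag{12}$$

The first lemma localizes the subsequence argument of [7, 12].

**Lemma 7.** *Either $d_n\to0$ or $d_n\to\infty$.*

*Proof.* Let $0<a<b$. We claim that there is $\kappa>0$ such that, for all large $n$,

$$a\le d_n\le b\quad\Longrightarrow\quad d_{n+1}\le d_n-\kappa\alpha_n. \tag{13}$$

Otherwise there is a subsequence along which $d_n\in[a,b]$ and $\liminf(d_{n+1}-d_n)/\alpha_n\ge0$. Along it,
$$0\le\delta_n\le d_n-d_{n+1}+\alpha_n\|u_n\|$$
gives $\delta_n\to0$. Hence $x_n-y_n\to0$ along this subsequence, and its weak cluster points lie in $F$. Therefore
$$\limsup\langle u_n,y_n-p\rangle=-\liminf\langle Ax_n,x_n-p\rangle\le-\eta a^2-\liminf\langle Ap,x_n-p\rangle\le-\eta a^2.$$
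By (12), $\limsup(d_{n+1}^2-d_n^2)/\alpha_n\le-2\eta a^2$. This contradicts the choice of the subsequence and proves (13).

Now suppose that $\liminf d_n<b<\infty$, and let $0<a<b/2$. By (13) and (C2), $d_n<a$ for infinitely many $n$. For large $n$, the inequality $d_n\le2a$ implies $d_{n+1}\le2a$: use (13) if $d_n\ge a$, and use $d_{n+1}\le d_n+\alpha_n\|u_n\|$ otherwise. Thus $\limsup d_n\le2a$, and $a$ can be taken arbitrarily small. $\square$

**Lemma 8.** *Suppose that $d_n\to\infty$, and put $e_n=(x_n-p)/d_n$ for large $n$. Then*

$$\log\frac{d_{n+1}}{d_n}\le\alpha_n\bigl(c_{d_n}(e_n,e_{n+1})-1+o(1)\bigr). \tag{14}$$

*Proof.* Subtract $p$ in (3) and take the inner product with $e_{n+1}$. This gives
$$d_{n+1}\le(1-\alpha_n)(d_n-\delta_n)+\alpha_n\langle f(x_n)+g(y_n)-p,e_{n+1}\rangle.$$
We have $\|x_n-d_ne_n\|=\|p\|$ and
$$\|y_n-d_ne_{n+1}\|\le\|y_n-x_{n+1}\|+\|p\|+|d_{n+1}-d_n|\le\|p\|+\delta_n+2\alpha_n\|u_n\|.$$
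The Lipschitz conditions therefore yield
$$d_{n+1}\le d_n+\alpha_nd_n\bigl(c_{d_n}(e_n,e_{n+1})-1\bigr)-\bigl(1-(1+L_g)\alpha_n\bigr)\delta_n+O(\alpha_n+\alpha_n^2d_n).$$
For large $n$, the term containing $\delta_n$ can be dropped. Divide by $d_n$ and use $\log t\le t-1$. $\square$

The third lemma shows that (14) can almost be attained. It needs no monotonicity.

**Lemma 9.** *Let $\{\alpha_n\}$ be a step sequence, $0<\varepsilon<1$, $e_n\in S$, and $\lambda_n\in[1+\varepsilon,1+2\varepsilon]$. Suppose that pairwise distinct positive numbers $r_n\to\infty$ satisfy*

$$\log\frac{r_{n+1}}{r_n}=\alpha_n\bigl(c_{r_n}(e_n,e_{n+1})-\lambda_n\bigr) \tag{15}$$

*for all large $n$. Then $\{\alpha_n\}$ admits escape.*

*Proof.* Put $x_n=r_ne_n$. By (11), $r_{n+1}=r_n(1+O(\alpha_n))$. For large $n$, the mapping
$$y\mapsto x_{n+1}-\alpha_n\bigl(f(x_n)+g(y)-y\bigr)$$
is a $\tfrac12$-contraction. Its fixed point $y_n$ satisfies
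$$x_{n+1}=\alpha_n\bigl(f(x_n)+g(y_n)\bigr)+(1-\alpha_n)y_n,\qquad \|y_n-x_{n+1}\|=O(\alpha_nr_n).$$
Consequently $u_n=f(x_n)+g(y_n)-y_n$ has norm $O(r_n)$, and
$$\langle u_n,e_{n+1}\rangle=r_n\bigl(c_{r_n}(e_n,e_{n+1})-1+O(\alpha_n)\bigr).$$
Using (15), we obtain
$$\begin{aligned}\|y_n\|^2&=r_{n+1}^2-2\alpha_nr_{n+1}\langle u_n,e_{n+1}\rangle+\alpha_n^2\|u_n\|^2\\&=r_n^2\bigl(1-2\alpha_n(\lambda_n-1)+O(\alpha_n^2)\bigr).\end{aligned}$$
Thus $\|y_n\|<\|x_n\|$ from some index on. Apply Lemma 4 to this tail. $\square$

When the radii are defined recursively by (15), each $\lambda_n$ can be chosen so that $r_{n+1}$ differs from all earlier radii. We always make such a choice.

*Proof of Theorem 6.* (i) By Lemma 7, it suffices to exclude $d_n\to\infty$. Suppose that this happens. Choose $\varepsilon>0$ with $\rho_v(f,g)<1-3\varepsilon$, put $h=\varepsilon/K$, and choose $\varepsilon'>0$ with $4L_f\varepsilon'<h$. Take $m_0$ so large that (9) holds with $\varepsilon'$ and, for $n\ge m_0$,
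$$\alpha_n\le\varepsilon',\qquad d_n\ge1,\qquad \log(d_{n+1}/d_n)\le h,$$
and (14) holds with $\varepsilon$ in place of $o(1)$.

There are $R>d_{m_0}$ and a majorant $(\lambda,\sigma)$ of $c_R$ with $\sigma\le2L_f$ and $\lambda+v\sigma<1-3\varepsilon$. Let $N\ge m_0$ be the first index with $d_{N+1}\ge R\exp h$. Let $m$ be the last index in $[m_0,N]$ with $d_m\le R$. For $m\le n\le N$ we then have $|\log(d_n/R)|\le h$, and so $|c_{d_n}-c_R|\le\varepsilon$. By (14), (8), and (9),
$$\begin{aligned}h\le\log\frac{d_{N+1}}{d_m}&\le\sum_{n=m}^N\alpha_n\bigl(c_R(e_n,e_{n+1})-1+2\varepsilon\bigr)\\&\le\bigl(\lambda+\sigma(v+\varepsilon')-1+2\varepsilon\bigr)\sum_{n=m}^N\alpha_n+2\sigma\varepsilon'\\&\le4L_f\varepsilon'<h.\end{aligned}$$
This contradiction proves (i).

For the other two parts, suppose that $\rho_v(f,g)>1$. Choose $\varepsilon\in(0,1)$ and $R_0\ge3$ such that $\rho_v(c_R)>1+6\varepsilon$ for all $R\ge R_0$, and put $h=\varepsilon/(K(K+3))$. We construct vectors $e_n$ on consecutive finite blocks of indices, and define the radii by (15), starting from $R_0$.

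Consider a block $[m,N]$ with $R=r_m\ge R_0$ and weight $s=\sum_{n=m}^N\alpha_n$. The vector $e_m$ is inherited from the preceding block, or is arbitrary if there is none. Call the block *good* if

$$s\le h,\qquad \sum_{n=m}^N\alpha_nc_R(e_n,e_{n+1})\ge(1+4\varepsilon)s. \tag{16}$$

On a good block, (11), (15), and induction give
$$|\log(r_n/R)|\le(K+3)s\le\varepsilon/K.$$
Hence $r_n\ge R/3\ge1$ and $c_{r_n}\ge c_R-\varepsilon$ throughout the block. It follows that $\log(r_{N+1}/R)\ge\varepsilon s$. If all blocks are good, then $r_n\to\infty$ by (C2), and Lemma 9 applies. It remains to construct good blocks.

(iii) Here $v=0$ and the steps are given. Start at an index beyond which $\alpha_n\le h/2$ and $2L_f\alpha_n\le\varepsilon h/2$. Cut the remaining indices into blocks of weight $s\in[h/2,h]$. On each block, the lower bound in (8) provides a chain with weighted sum at least $(1+5\varepsilon)s$. Replacing its first vector by the inherited one costs at most $2L_f\alpha_m\le\varepsilon s$. Thus (16) holds.

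(ii) The case $v=0$ follows from (iii), so let $v>0$. Fix an integer $M\ge1/v$ with $4L_f/M\le\varepsilon$, and put $P=M(M+3)/2$. We number the blocks by $j\ge j_0$, with $j_0$ large, and construct the steps as well as the vectors.

Suppose that block $j$ starts at radius $R\ge R_0$. By Lemma 2(iii), there are a probability vector $(\pi_k)_{k\le M}$ and chains $\Gamma_k$, each with $k+1$ vectors, whose $c_R$-sums $V_k$ satisfy
$$\sum_{k=1}^M\frac{\pi_k}{k}\le v,\qquad \sum_{k=1}^M\frac{\pi_k}{k}V_k\ge1+5\varepsilon.$$
For $k=1,\dots,M$ in turn, take one step of size $j^{-2}$ to the first vector of $\Gamma_k$. Then follow $\Gamma_k$ with $k$ steps of size $\pi_k/(kj)+j^{-2}$.

This block has $P$ steps and weight $s=1/j+P/j^2$. Its weighted $c_R$-sum is at least $(1+5\varepsilon)/j-KP/j^2$. So it is good once $j_0$ is large enough, independently of $R$.

The resulting steps satisfy (C1) and (C2). Their increases within block $j$ add up to $\sum_k\pi_k/(kj)\le v/j\le vs$, and there is no increase between blocks. An interval of indices consists of whole blocks and at most two partial blocks. The contribution of the partial blocks tends to zero as the left endpoint tends to infinity. Hence (C3$_v$) holds. $\square$

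We next consider a single step sequence. Call $(f,g)$ *homogeneous at infinity* if $c_R$ converges uniformly to a function $c$ as $R\to\infty$. This holds when $f$ and $g$ differ from positively homogeneous mappings by $o(\|x\|)$ as $\|x\|\to\infty$, and in particular when they are affine. For such a pair, $\rho_v(f,g)=\rho_v(c)$. With $\tau_N=\sum_{n=1}^N\alpha_n$, put

$$\Sigma_N=\sup_{e_1,\dots,e_{N+1}\in S}\sum_{n=1}^N\alpha_nc(e_n,e_{n+1}),\qquad \rho(f,g;\{\alpha_n\})=\liminf_{N\to\infty}\frac{\Sigma_N}{\tau_N}. \tag{17}$$

**Theorem 10.** *Let $(f,g)$ be a Lipschitzian pair which is homogeneous at infinity, and let $\{\alpha_n\}$ be a step sequence. If $I-f-g$ is strongly monotone and $\rho(f,g;\{\alpha_n\})<1$, then $\{\alpha_n\}$ is safe. If $\rho(f,g;\{\alpha_n\})>1$, then it admits escape.*

*Proof.* If $d_n\to\infty$, summing (14) gives $0\le\Sigma_N-\tau_N+o(\tau_N)$. Together with Lemma 7, this proves the first assertion.

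Suppose that $\rho(f,g;\{\alpha_n\})>1+4\varepsilon$, where $0<\varepsilon<1$. Cut the indices into blocks of weight between $1$ and $2$, and let $m_j$ be the first index of block $j$. On that block, choose a chain whose weighted $c$-sum is within $1/j$ of the supremum. Then replace its first vector by the inherited one. The total loss on block $j$ is at most $1/j+2L_f\alpha_{m_j}$, which tends to zero. An incomplete block contributes at most $2K$ in absolute value. Hence the resulting sequence satisfies
$$\sum_{n=1}^N\alpha_nc(e_n,e_{n+1})\ge\Sigma_N-o(\tau_N).$$
The sums $Q_N=\sum_{n=1}^N\alpha_n(c(e_n,e_{n+1})-1-3\varepsilon)$ therefore tend to infinity. In particular, $Q_N\ge-D$ for all $N$ and some $D\ge0$.

Choose $R_0\ge1$ with $|c_R-c|\le\varepsilon$ for $R\ge R_0$, and start (15) at $r_1=R_0\exp D$. By induction, $r_{N+1}\ge r_1\exp Q_N\ge R_0$. Thus $r_n\to\infty$, and Lemma 9 applies. $\square$

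The best and the worst step sequences can now be identified through the number

$$\underline v=\liminf_{N\to\infty}\frac1{\tau_N}\sum_{n=1}^N(\alpha_{n+1}-\alpha_n)^+\in[0,1]. \tag{18}$$

**Theorem 11.** *Let $\dim H\ge2$ and let $\{\alpha_n\}$ be a step sequence. Every Lipschitzian pair which is homogeneous at infinity satisfies*

$$\rho_0(f,g)\le\rho(f,g;\{\alpha_n\})\le\rho_{\underline v}(f,g). \tag{19}$$

*The middle term equals $\rho_0(f,g)$ for all such pairs if and only if $\underline v=0$. It equals $\rho_1(f,g)$ for all such pairs if and only if $\underline v=1$.*

*Proof.* Lemma 3 gives (19), and hence the sufficiency of $\underline v=0$.

Suppose that $\underline v=1$. Since $\alpha_{n+1}-(\alpha_{n+1}-\alpha_n)^+=\min\{\alpha_n,\alpha_{n+1}\}$, we have
$$\sum_{n\le N}\min\{\alpha_n,\alpha_{n+1}\}=o(\tau_N).$$
Call $n\ge2$ a peak if $\alpha_n>\max\{\alpha_{n-1},\alpha_{n+1}\}$. Any other $n\ge2$ satisfies $\alpha_n\le\min\{\alpha_{n-1},\alpha_n\}+\min\{\alpha_n,\alpha_{n+1}\}$. So the indices up to $N$ which are not peaks have total weight $o(\tau_N)$. No two peaks are adjacent, and we may therefore make $c(e_n,e_{n+1})$ arbitrarily close to $\sup c$ at all peaks simultaneously. Thus $\rho(f,g;\{\alpha_n\})=\sup c=\rho_1(f,g)$.

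For both converses, take orthonormal vectors $a,b$, and let $f(x)=\langle x,a\rangle b$ and $g=0$. Since
$$c(e,e')\le\tfrac12\bigl(\langle e,a\rangle^2+\langle e',b\rangle^2\bigr),$$
we have $W_m\le(m+1)/2$. Hence $\rho_v(f,0)\le(1+v)/2$, while $\rho_1(f,0)=1$. By (19), the value $\rho_1(f,0)$ is not attained if $\underline v<1$.

Now fix $\phi\in[0,\pi/2]$. Choose signs $s_n=\pm1$ with $s_n(\alpha_n-\alpha_{n-1})=|\alpha_n-\alpha_{n-1}|$ for $n\ge2$. Put $\theta_n=\pi/4-s_n\phi/2$ and $e_n=(\cos\theta_n)a+(\sin\theta_n)b$. Then
$$2c(e_n,e_{n+1})=\sin(\theta_n+\theta_{n+1})+\sin(\theta_{n+1}-\theta_n)\ge\cos\phi+\frac{s_n-s_{n+1}}2\sin\phi.$$
Summation by parts gives
$$\sum_{n=1}^N\alpha_n\frac{s_n-s_{n+1}}2=\sum_{n=1}^N(\alpha_{n+1}-\alpha_n)^++O(1).$$
Maximizing over $\phi$, we obtain $\rho(f,0;\{\alpha_n\})\ge\frac12\sqrt{1+\underline v^2}$. If $\underline v>0$, this exceeds $\frac12\ge\rho_0(f,0)$. $\square$

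## 4. Deduced Results

### 4.1. Saejung and Wongchan's Result

If $L_f+L_g<1$, then $I-f-g$ is strongly monotone and $\rho_1(f,g)<1$. So Theorem 6(i) contains [12, Theorem 6]. For unrestricted steps, we can give a criterion which also covers the case $\rho_1(f,g)=1$. Write
$$\Phi_t(x,y)=t\bigl(f(x)+g(y)\bigr)+(1-t)y.$$

**Theorem 12.** *For Lipschitzian $f,g$, the following are equivalent.*

(i) *No step sequence admits escape.*

(ii) *For each $q\in H$ there is $t\in(0,1)$ such that, for arbitrarily large $R$,*

$$\|y-q\|\le\|x-q\|\le R\quad\Longrightarrow\quad\|\Phi_t(x,y)-q\|\le R. \tag{20}$$

*If $I-f-g$ is strongly monotone, they hold if and only if every step sequence is safe.*

*Proof.* Assume (ii), and consider an orbit of any strongly quasi-nonexpansive sequence. Take $q\in F$ and the corresponding $t$. Choose an index $m$ of the orbit such that $\alpha_n\le t$ for $n\ge m$, and then $R\ge\|x_m-q\|$ satisfying (20). For $n\ge m$, the point $x_{n+1}$ is a convex combination of $T_nx_n$ and $\Phi_t(x_n,T_nx_n)$. By induction, $\|x_n-q\|\le R$. This gives (i). When $I-f-g$ is strongly monotone, it also gives safety, by Lemma 7. Safety of all step sequences clearly implies (i).

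Suppose that (ii) fails at $q$. Replacing $f$ and $g$ by $f(\cdot+q)-q$ and $g(\cdot+q)$, we may assume $q=0$. Put
$$M_t(R)=\sup\{\|\Phi_t(x,y)\|:\|y\|<\|x\|<R\}.$$
This function of $R>0$ is nondecreasing and left continuous. By continuity of $\Phi_t$, the supremum does not change if the inequalities are made nonstrict. Thus for every $t\in(0,1)$ there is $R_t>0$ such that $M_t(R)>R$ for all $R\ge R_t$.

Let $(1+L_g)t<1$ and suppose that $\|x_n\|=R\ge R_t$. We construct two steps. Choose $\|y\|<\|x\|<R$ with $\|\Phi_t(x,y)\|>(R+M_t(R))/2$. Set
$$y_n=x,\quad x_{n+1}=\Phi_{\alpha_n}(x_n,y_n),\quad y_{n+1}=y,\quad \alpha_{n+1}=t,\quad x_{n+2}=\Phi_t(x_{n+1},y_{n+1}).$$
For sufficiently small $\alpha_n\in(0,t)$, the point $x_{n+1}$ is so close to $x$ that

$$\|y_n\|<\|x_n\|,\qquad\|y_{n+1}\|<\|x_{n+1}\|,\qquad\|x_{n+2}\|>\frac{R+M_t(R)}2. \tag{21}$$

For $s\le t$, the mapping $\Phi_s$ is injective in its second variable. We can therefore perturb $y_n$ and $y_{n+1}$ slightly, preserving (21), so that each of $x_{n+1}$ and $x_{n+2}$ differs from all earlier points.

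Repeating this double step with a fixed $t$ produces increasing radii. They tend to infinity, because a finite limit $R^*$ would satisfy $M_t(R^*)\le R^*$ by (21) and left continuity.

Now take an integer $j_0>1+L_g$ and a point with $\|x_1\|\ge R_{1/j_0}$. For $j=j_0,j_0+1,\dots$, use $t=1/j$ at least once, and until the radius exceeds $\max\{j,R_{1/(j+1)}\}$. The steps satisfy (C1) and (C2), and $\|x_{2k+1}\|\to\infty$. Since $\|x_{2k+1}\|=O(1+\|x_{2k}\|)$, also $\|x_{2k}\|\to\infty$. By Lemma 4, these steps admit escape. $\square$

**Corollary 13.** *Let $f,g$ be continuous affine mappings with linear parts $B,C$, and suppose that $f+g\ne I$. Every step sequence is safe if and only if*

$$\sup_{e\in S}\bigl(\|B^*e\|+\langle Ce,e\rangle\bigr)<1. \tag{22}$$

*If (22) fails, some step sequence admits escape.*

*Proof.* Here $c(e,e')=\langle Be+Ce',e'\rangle$, so the supremum in (22) is $\rho_1(f,g)$. If it is less than $1$, then $I-f-g$ is strongly monotone, and Theorem 6(i) applies.

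Conversely, suppose that no step sequence admits escape. Choose $q$ with $b=f(q)+g(q)-q\ne0$. Apply (20) to $(x,y)=(q+Re,q+Re')$ and to $(q-Re,q-Re')$. The parallelogram law gives
$$\|(1-t)e'+t(Be+Ce')\|^2\le1-t^2\|b\|^2/R^2\quad(e,e'\in S).$$
Taking the inner product with $e'$ shows that $1-t+t\sup c<1$, which is (22). $\square$

For example, the pair $f=aI$, $g=-aI$ has sum zero for every $a\in\mathbb R$. All step sequences are safe for it exactly when $a>-1/2$. Thus $L_f+L_g$ can be arbitrarily large without harm, and yet $L_f+L_g=1$ can permit escape even when $f+g=0$.

### 4.2. Moudafi's Scheme

We now take $g=0$. The first corollary gives a nonlinear class in which the trade-off between the Lipschitz constant and the oscillation is explicit.

**Corollary 14.** *Let $H=H_1\oplus H_2$ be an orthogonal decomposition, let $\varphi:H_1\to H_2$ be $L$-Lipschitzian, and let $f=\varphi\circ P_{H_1}$ and $g=0$. If*
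$$L<\frac{2}{1+v},$$
*then every step sequence satisfying (C3$_v$) is safe. If $\varphi$ is linear and $\|\varphi\|>2/(1+v)$, then some such sequence admits escape.*

*Proof.* We have $\langle f(x)-f(y),x-y\rangle\le\frac L2\|x-y\|^2$, so $I-f$ is strongly monotone when $L<2$. Also,
$$c_R(e,e')\le\frac L2\bigl(\|P_{H_1}e\|^2+\|P_{H_2}e'\|^2\bigr)+\frac{\|f(0)\|}R.$$
Hence $W_m(c_R)\le L(m+1)/2+m\|f(0)\|/R$, and $\rho_v(f,0)\le(1+v)L/2$.

If $\varphi$ is linear and $L=\|\varphi\|>0$, then $\rho_1(f,0)=L$. Constant chains at $(a+b)/\sqrt2$, with unit vectors $a\in H_1$ and $b\in H_2$, give $\rho_0(f,0)\ge L/2$. By concavity, $\rho_v(f,0)=(1+v)L/2$. Apply Theorem 6. $\square$

In the next corollary, $H$ is a complex Hilbert space, regarded as a real one through $\operatorname{Re}\langle\cdot,\cdot\rangle$. We write $w(B)=\sup_{e\in S}|\langle Be,e\rangle|$ for the numerical radius.

**Corollary 15.** *Let $f(x)=Bx+b$, where $B$ is bounded and complex-linear, and let $g=0$. Then*

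$$(1-v)w(B)+v\|B\|\le\rho_v(f,0)\le\min\{(1+v)w(B),\|B\|\}. \tag{23}$$

*For $0<t<1$, the steps $\alpha_{2k-1}=t/k$, $\alpha_{2k}=(1-t)/k$ are safe if*
$$w_t(B):=\max_{|\zeta|=1}\|tB+(1-t)\zeta B^*\|<1,$$
*and they admit escape if $w_t(B)>1$.*

*Proof.* For a chain $e_0,\dots,e_m$, put $z(\zeta)=\sum_k\zeta^ke_k$. The sum $\sum_k\langle Be_{k-1},e_k\rangle$ is the mean of $\zeta\langle Bz(\zeta),z(\zeta)\rangle$ over the unit circle. By Parseval's identity, $W_m\le(m+1)w(B)$. (This standard estimate also follows from Ando's factorization [20].) The chains $e_k=\zeta^ke$ give $\rho_0(f,0)\ge w(B)$. Since $\rho_1(f,0)=\|B\|$, (23) follows from (6) and Remark 5(3).

For the alternating steps, put $a_k=e_{2k-1}$ and $z_k=tBa_k+(1-t)B^*a_{k+1}$. The indices $2k-1$ and $2k$ together contribute $\operatorname{Re}\langle z_k,e_{2k}\rangle/k$ to the sum in (17). Parseval's identity, applied to
$$\bigl(tB+(1-t)\zeta B^*\bigr)\sum_{k=1}^{m+1}\zeta^{-k}a_k,$$
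gives $\sum_{k\le m}\|z_k\|^2\le(m+1)w_t(B)^2$. Hence $\sum_{k\le m}\|z_k\|\le(m+1)w_t(B)$. Summation by parts now yields $\rho(f,0;\{\alpha_n\})\le w_t(B)$. The chains $e_{2k-1}=\zeta^ke$, $e_{2k}=\zeta^ke'$ give the reverse inequality.

Finally, $\operatorname{Re}\langle Be,e\rangle\le w_t(B)$ for $e\in S$, so $I-f$ is strongly monotone if $w_t(B)<1$. Apply Theorem 10. $\square$

The quantity $w_t(B)$ is known in operator theory as the weighted numerical radius [21].

The dependence on the steps is already visible for one nonexpansive mapping of the plane.

*Example 16.* On $\mathbb R^2$, let $f(s,t)=(0,3s/2)$, $g=0$, and $U(s,t)=(t,s)$. Put $T=U(I-P_D)$, where $D$ is the closed unit disc. Then $T$ is nonexpansive. It is also strongly quasi-nonexpansive, because $\|x\|-\|Tx\|=\min\{\|x\|,1\}$. By Corollary 14, scheme (1) converges to $0$ for every nonincreasing step sequence.

Now take $\alpha_{2k-1}=1/(2\sqrt k)$, $\alpha_{2k}=1/(10\sqrt k)$, and $x_1=(s_1,0)$ with $s_1>0$. The points $x_n=(s_n,t_n)$ have nonnegative coordinates. Since $\|Tx-Ux\|\le1$,
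$$t_{n+1}\ge(1+\alpha_n/2)s_n-1,\qquad s_{n+1}\ge(1-\alpha_n)t_n-1.$$
Consequently $s_{2k+1}\ge(1+1/(8\sqrt k))s_{2k-1}-2$. With $\Pi_k=\prod_{j\le k}(1+1/(8\sqrt j))$, this gives
$$s_{2k+1}\ge\Pi_k\Bigl(s_1-2\sum_{j=1}^\infty\Pi_j^{-1}\Bigr).$$
The series converges, so the orbit escapes when $s_1$ is large.

### 4.3. Tian and Jin's Results

Replace $T_\omega$ in (2) by $T_n$. This is scheme (3) for the pair $(\gamma f,I-\mu G)$.

**Corollary 17.** *Let $f$ be $L$-Lipschitzian, let $G$ be Lipschitzian and $\eta$-strongly monotone, and let $\gamma,\mu>0$. If $\gamma L<\mu\eta$, then every step sequence is safe for $(\gamma f,I-\mu G)$. If $\gamma L\ge\mu\eta$, then some step sequence admits escape for $f=-LI$ and $G=\eta I$, although $\mu G-\gamma f$ is strongly monotone.*

*Proof.* If $\gamma L<\mu\eta$, then $\mu G-\gamma f$ is strongly monotone and $\rho_1(\gamma f,I-\mu G)\le1+\gamma L-\mu\eta<1$. For the stated linear mappings, the left side of (22) equals $1+\gamma L-\mu\eta$. Apply Theorem 6(i) and Corollary 13. $\square$

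The first assertion can also be obtained from [12, Theorem 6] by rescaling. The second shows that no larger range of these constants is valid for all strongly quasi-nonexpansive mappings.

## 5. A Discussion on Strongly Nonexpansive Sequences

Escape is possible because strong quasi-nonexpansiveness, unlike strong nonexpansiveness in the sense of Bruck and Reich [22], is tested only on bounded sets. Following [23], call a sequence of nonexpansive mappings *strongly nonexpansive* if
$$(z_n-z_n')-(T_nz_n-T_nz_n')\to0$$
whenever $\{z_n-z_n'\}$ is bounded and $\|z_n-z_n'\|-\|T_nz_n-T_nz_n'\|\to0$. For such sequences, and for the relaxations $T_\omega$, neither the splitting nor the oscillation plays any role.

**Theorem 18.** *Let $f,g$ be Lipschitzian with $I-f-g$ strongly monotone. Let $\{T_n\}$ be a strongly quasi-nonexpansive sequence with the NST-condition. Suppose that either*

(i) *$\{T_n\}$ is strongly nonexpansive, or*

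(ii) *for some $\kappa>0$, we have $\|T_nz-q\|^2\le\|z-q\|^2-\kappa\|z-T_nz\|^2$ for all $z\in H$, $q\in F$, and $n\ge1$.*

*Then, for every step sequence, every orbit converges strongly to $p=P_F(f+g)(p)$.*

*Proof.* We first show that for each $\varepsilon>0$ there is $K_\varepsilon$ such that, for all large $n$ and all $z\in H$,

$$\|z-T_nz\|\le\varepsilon(1+\|z-p\|)+K_\varepsilon\bigl(\|z-p\|-\|T_nz-p\|\bigr). \tag{24}$$

In case (ii),
$$\kappa\|z-T_nz\|^2\le2\|z-p\|\bigl(\|z-p\|-\|T_nz-p\|\bigr),$$
so we may take $K_\varepsilon=1/(2\kappa\varepsilon)$.

In case (i), there is $\delta>0$ such that, for all large $n$, the conditions $\|x-y\|\le1$ and $\|x-y\|-\|T_nx-T_ny\|<\delta$ imply $\|(x-y)-(T_nx-T_ny)\|\le\varepsilon$. Otherwise a subsequence would violate the definition. Thus, whenever $\|x-y\|\le1$,
$$\|(x-y)-(T_nx-T_ny)\|\le\varepsilon+\frac2\delta\bigl(\|x-y\|-\|T_nx-T_ny\|\bigr).$$
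Divide the segment from $p$ to $z$ into at most $1+\|z-p\|$ pieces of length at most $1$. Adding the inequalities for these pieces gives (24) with $K_\varepsilon=2/\delta$.

Now use the notation of Lemma 7, and suppose that $d_n\to\infty$. Choose $\varepsilon$ with $L_f\varepsilon<\eta$. We have
$$\langle u_n,y_n-p\rangle\le-\eta(d_n-\delta_n)^2+\bigl(\|Ap\|+L_f\|x_n-y_n\|\bigr)d_n.$$
Insert this in (12), and use (24) together with $(d_n-\delta_n)^2\le d_n^2-d_n\delta_n$. For large $n$,
$$d_{n+1}^2\le d_n^2-(1-o(1))\,d_n\delta_n-2\alpha_nd_n^2\bigl(\eta-L_f\varepsilon-o(1)\bigr)\le d_n^2.$$
This contradicts $d_n\to\infty$. By Lemma 7, $x_n\to p$. $\square$

Let $T$ be quasi-nonexpansive with $I-T$ demiclosed at zero, and let $0<\omega<1$. Then $T_n\equiv T_\omega$ satisfies (ii) with $\kappa=(1-\omega)/\omega$. So, for Lipschitzian $f$ and $G$, scheme (2) converges under (C1) and (C2) whenever $\mu G-\gamma f$ is strongly monotone. By Corollary 17, this conclusion fails for general strongly quasi-nonexpansive mappings.
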